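\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the entropy power inequality for Binomial random variables with sufficiently many trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Entropy Power Inequality (EPI) can fail for discrete random variables. Sharma, Das and Muthukrishnan proved it for the Binomial pair $(B(m,p),B(n,p))$, $0<p<1$, when $m$ and $n$ are at least an explicit threshold $n_0(p)$. They showed that beyond this threshold, one more trial raises the entropy of $B(n,p)$ by at least $\frac12\log(1+1/n)$. Their proof uses moments up to order seven and the expansion of a large polynomial. We give a short proof that can be checked by hand. It uses the mutual information between two draws from an urn, a cubic Taylor bound and one second moment. It needs only $n\min(p,1-p)\geq1$, which is a weaker requirement than either of their thresholds.
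\end{abstract}

\section{Introduction}

For independent real random variables $X$ and $Y$ with densities, the Entropy Power Inequality reads
\begin{equation}
\e^{2h(X+Y)}\geq \e^{2h(X)}+\e^{2h(Y)},
\end{equation}
provided that the differential entropies $h(\cdot)$ exist. It goes back to Shannon \cite{shannon}, with proofs by Stam \cite{stam59} and Blachman \cite{blachman}.

With the discrete entropy $H(\cdot)$ in place of $h(\cdot)$, it fails even for constants. Discrete substitutes have been found by adding modulo $2$ \cite{shamai}, by thinning \cite{johnsonyu}, and by allowing an error that vanishes as the entropy grows \cite{tao,gavalakis}.

Harremo\"es and Vignat \cite{hv} kept the original form and proved
\begin{equation}\label{epi}
\e^{2H[B(m+n,p)]}\geq \e^{2H[B(m,p)]}+\e^{2H[B(n,p)]}
\end{equation}
for $p=1/2$ and all $m,n\geq1$. Here $B(n,p)$ is the Binomial distribution with $n$ trials and success probability $p$.

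Sharma, Das and Muthukrishnan \cite{sdm} treated every $p\in(0,1)$. Their main result, Theorem 3 in Ref.~\cite{sdm}, is that
\begin{equation}\label{inc}
H[B(n+1,p)]-H[B(n,p)]\geq\frac12\log\frac{n+1}{n}
\end{equation}
for all $n\geq n_0(p)$, where $n_0(p)$ may be either of
\begin{equation}\label{old}
4.44\,\omega(p)+7,\qquad \omega(p)^2+2.34\,\omega(p)+7,
\end{equation}
and $\omega(p)=(2p-1)^2/[p(1-p)]$. This gives \eqref{epi} for $m,n\geq n_0(p)$. They bound the entropy increment by a Taylor polynomial of degree seven and insert the central moments of the Binomial distribution. They then substitute a threshold and check the signs of more than forty coefficients. We know of no other earlier proof of this theorem.

In this paper, we prove \eqref{inc} whenever $n\min(p,1-p)\geq1$. In particular, $n_0(p)=\omega(p)+3$ suffices, and this is smaller than both numbers in \eqref{old}. The idea is to bound the \emph{second} difference of the entropy in $n$, which is an average of the mutual information between two draws from an urn.

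Two ingredients are known, and we prove both in full. The identity for the second difference is a form of the argument by which Kaimanovich and Vershik \cite{kv} showed that the entropy increments of a random walk decrease. The cubic estimate for the urn is found in Harremo\"es and Mat\'u\v{s} \cite{hm}, following Stam \cite{stam78}. Our contribution is to combine them and to carry out the averaging that yields \eqref{inc}.

We also show that \eqref{inc} fails when $(n+1)\min(p,1-p)\leq1/4$, so our threshold for it has the right order. The separate asymptotic statements of Ref.~\cite{sdm} on general sums of independent, identically distributed (IID) variables are not considered here.

\section{EPI for the Binomial distribution}

Fix $p\in(0,1)$ and put $q=1-p$. Let $Z_1,Z_2,\ldots$ be IID with distribution $B(1,p)$, and let $X^{(n)}=Z_1+\cdots+Z_n$ and $H_n=H(X^{(n)})$. Logarithms are natural and $0\log0=0$. We want to know for which integers $n\geq1$ the quantity
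\begin{equation}
F(n)\triangleq H_{n+1}-H_n-\frac12\log\frac{n+1}{n}
\end{equation}
is nonnegative.

Our analytic tool is the bound
\begin{equation}\label{taylor}
\varphi(u)\triangleq(1+u)\log(1+u)\geq u+\frac{u^2}{2}-\frac{u^3}{6},\qquad u\geq-1.
\end{equation}
It follows from Taylor's theorem, since $\varphi^{(4)}(u)=2/(1+u)^3>0$, and from continuity at $u=-1$.

We first recall why \eqref{inc} gives the EPI.

\begin{lemma}[after Harremo\"es and Vignat \cite{hv}]\label{super}
Let $n_0\geq1$. If $F(n)\geq0$ for all $n\geq n_0$, then \eqref{epi} holds for all $m,n\geq n_0$.
\end{lemma}
\begin{proof}
The sequence $y_n=\e^{2H_n}/n$ is nondecreasing for $n\geq n_0$. Hence $(m+n)y_{m+n}\geq my_m+ny_n$.
\end{proof}

From now on, we write
\[
N=n+1,\qquad M=n+2,\qquad S=X^{(M)}.
\]
For $0\leq k\leq M$, let $J(k)$ be the mutual information between $Z_1$ and $Z_2$ conditioned on the event $S=k$.

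\begin{lemma}[cf.\ Kaimanovich and Vershik \cite{kv}]\label{second}
For $n\geq1$,
\begin{equation}
2H_{n+1}-H_n-H_{n+2}=\E J(S).
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\E J(S)=I(Z_1;Z_2\mid S)=H(Z_1,S)+H(Z_2,S)-H(Z_1,Z_2,S)-H(S).
\]
By independence, $H(Z_i,S)=H(Z_i,S-Z_i)=H_1+H_{n+1}$ for $i=1,2$. In the same way, $H(Z_1,Z_2,S)=2H_1+H_n$. Finally, $H(S)=H_{n+2}$.
\end{proof}

Next we bound $J$ from below. The first estimate in \eqref{urn} is the two-colour case of the calculation in Appendix B of Ref.~\cite{hm}. The case $k=1$ is singled out in Section 5 of that paper.

\begin{lemma}[cf.\ Stam \cite{stam78}, Harremo\"es and Mat\'u\v{s} \cite{hm}]\label{draws}
We have $J(k)=J(M-k)$ and $J(0)=0$. Moreover,
\begin{equation}\label{urn}
2N^2J(k)\geq1+\frac{(2k-M)^2}{3Nk(M-k)}\quad(0<k<M),
\qquad J(1)\geq\frac1{NM}.
\end{equation}
\end{lemma}
\begin{proof}
Given $S=k$, the variables $Z_1,Z_2$ are two draws without replacement from an urn with $k$ ones and $l=M-k$ zeros. This gives the first two claims. For $0<k<M$, let $w$ be the product of the two marginal distributions, and write the joint distribution as $w(1+u)$. The values are
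\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 &(1,1)&(1,0)\text{ and }(0,1),\text{ each}&(0,0)\\ \hline
\text{joint}&k(k-1)/(MN)&kl/(MN)&l(l-1)/(MN)\\
w&k^2/M^2&kl/M^2&l^2/M^2\\
u&-l/(kN)&1/N&-k/(lN)
\end{array}
\]
Summing over the four outcomes and using $k+l=M$, we get $\sum wu=0$ and
\begin{align*}
\sum wu^2&=\frac{l^2+2kl+k^2}{M^2N^2}=\frac1{N^2},\\
\sum wu^3&=-\frac{l^4-2k^2l^2+k^4}{klM^2N^3}=-\frac{(k-l)^2}{klN^3}.
\end{align*}
Since $J(k)=\sum w\varphi(u)$, the first estimate follows from \eqref{taylor}. For $k=1$ we have $l=N$, and the table and \eqref{taylor} give
\begin{align*}
MJ(1)&=2\log(1+1/N)+(N-1)\log(1-1/N^2)\\
&=N\left[\varphi(1/N)+\varphi(-1/N)\right]\geq1/N.\qedhere
\end{align*}
\end{proof}

The next lemma shows that a threshold cannot be avoided. It is not used in the proof of the theorem.

\begin{lemma}\label{fail}
If $n\geq1$ and $(n+1)\min(p,q)\leq1/4$, then $F(n)<0$.
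\end{lemma}
\begin{proof}
The calculation is given in Appendix \ref{app}.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{main}
Let $0<p<1$ and $n_0(p)=1/\min(p,1-p)$. Then
\[
H[B(n+1,p)]-H[B(n,p)]\geq\frac12\log\frac{n+1}{n}
\qquad\text{for all } n\geq n_0(p),
\]
and the EPI \eqref{epi} holds for all $m,n\geq n_0(p)$. Both conclusions also hold with $n_0(p)=\omega(p)+3$, and with either threshold in \eqref{old}.
\end{theorem}

\begin{proof}
Assume that $np\geq1$ and $nq\geq1$, so that $n\geq2$. It is enough to show that $F(n)\geq F(n+1)$ for all such $n$. Indeed, adding an independent variable cannot lower entropy, so $H_{j+1}\geq H_j$. Thus for $j\geq n$ we would have
\[
F(n)\geq F(j)\geq-\tfrac12\log(1+1/j),
\]
and letting $j\to\infty$ would give $F(n)\geq0$.

By Lemma \ref{second},
\begin{equation}\label{diff}
F(n)-F(n+1)=\E J(S)+\tfrac12\log(1-N^{-2}).
\end{equation}
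The variable $2S-M$ is a sum of $M$ independent signs of mean $p-q$, so $\E(2S-M)^2=M+M(M-1)(p-q)^2\geq M$. Since $N^2-1=nM$, the logarithmic series gives
\[
-N^2\log(1-N^{-2})\leq1+\frac12\sum_{i\geq1}N^{-2i}
=1+\frac1{2nM}\leq1+\frac{\E(2S-M)^2}{2nM^2}.
\]
Therefore $2N^2[F(n)-F(n+1)]\geq\E R(S)$, where
\begin{equation}
R(k)\triangleq2N^2J(k)-1-\frac{(2k-M)^2}{2nM^2}.
\end{equation}

We show that $\E R(S)\geq0$. For $0<k<M$, Lemma \ref{draws} gives $R(k)\geq0$, because $3Nk(M-k)\leq\frac34NM^2\leq2nM^2$. The same lemma gives
\[
R(0)=-1-\frac1{2n},\qquad MR(1)\geq2N-M-\frac{n}{2M}\geq n-\frac12.
\]
Hence the terms $k=0$ and $k=1$ together contribute
\begin{align*}
q^MR(0)+Mpq^{M-1}R(1)
&\geq q^{M-1}\left[p\left(n-\frac12\right)-q\left(1+\frac1{2n}\right)\right]\\
&=q^{M-1}\left[(np-1)+\frac{np-q}{2n}\right]\geq0.
\end{align*}
As $R(k)=R(M-k)$, the same calculation with $p$ and $q$ exchanged handles the terms $k=M$ and $k=M-1$. The two pairs are disjoint since $M\geq4$. Thus $\E R(S)\geq0$, which proves the first assertion.

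The EPI follows by Lemma \ref{super}. For the last assertion, note that
\[
\omega(p)+3=\frac1p+\frac1q-1>\frac1{\min(p,q)},
\]
and that both numbers in \eqref{old} exceed $\omega(p)+3$.
\end{proof}

\subsection{The symmetric case}

For $p=1/2$, Theorem \ref{main} covers every $n\geq2$. Also $H_1=\log2$ and $H_2=\frac32\log2$, so $F(1)=0$. Lemma \ref{super} now gives \eqref{epi} for all $m,n\geq1$. This recovers the theorem of Harremo\"es and Vignat \cite{hv} without the numerical check of small cases used in Ref.~\cite{sdm}.

\section{Discussion and Conclusions}

\subsection{Why the second difference is easier}

Suppose that the $Z_i$ were Gaussian. Given $S$, the pair $Z_1,Z_2$ would then have correlation $-1/N$ and mutual information $-\frac12\log(1-N^{-2})$. So \eqref{diff} compares two draws from an urn with a Gaussian pair.

For every urn that contains both symbols, the two draws also have correlation $-1/N$. The quadratic term in \eqref{taylor} therefore contributes $1/(2N^2)$ to $J(k)$, which is the leading Gaussian term. The cubic term contributes $\omega(k/M)/(6N^3)$, which is nonnegative before any averaging. This is why no higher moments of $S$ are needed. The hypothesis $np,nq\geq1$ serves to offset the two urns that contain only one symbol.

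\subsection{Conclusions}

We have given a short proof of the Binomial theorem of Ref.~\cite{sdm}, with the smaller threshold $1/\min(p,1-p)$. The proof also shows that $H[B(n,p)]-\frac12\log n$ is concave in $n$ from this threshold on.

By Lemma \ref{fail}, our threshold for \eqref{inc} is asymptotically within a factor of four of the best one as $p$ tends to $0$ or $1$. We have not determined the best constant. Nor do we settle the question, raised in Ref.~\cite{sdm}, of whether $F(n)$ changes sign only once.

\appendix

\section{Proof of Lemma \ref{fail}}\label{app}

By symmetry, we may assume that $\lambda\triangleq Np\leq1/4$. We have $H_{n+1}-H_n=I(Z_N;X^{(N)})$ and $\Pr(Z_N=1\mid X^{(N)}=k)=k/N$. Conditioning on $Z_N$ and applying Jensen's inequality gives
\begin{align*}
H_{n+1}-H_n
&=p\,\E\log\frac{X^{(n)}+1}{Np}+q\,\E\log\frac{N-X^{(n)}}{Nq}\\
&\leq p\log\left(1+\frac{q}{Np}\right)+q\log\left(1+\frac{p}{Nq}\right)\\
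&\leq\frac{\lambda\log(1+1/\lambda)}{N}+\frac{\lambda}{N^2}.
\end{align*}
The function $\lambda\log(1+1/\lambda)$ is increasing, so here it is at most $\frac14\log5<\frac12$. Hence
\[
H_{n+1}-H_n<\frac1{2N}+\frac1{4N^2}<-\frac12\log\left(1-\frac1N\right)=\frac12\log\frac{n+1}{n},
\]
which is the claim. \qed

\end{document}
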